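# Robust Feasible Equilibria without Knowing the Uncertainty Set: Patient Agents in Irreducible Constrained Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that must respect cost limits in an uncertain environment are usually assumed to know the set of transition kernels they guard against. We show that patient agents can do without this knowledge. We study finite robust constrained Markov games with an adaptive adversary and convex $(s,a)$-rectangular uncertainty sets. The sets must be irreducible, satisfy Slater's condition kernel by kernel, and have positive diameter at one designated state.

We construct one history-dependent policy profile that is an exact robust and feasible Nash equilibrium of the long-run average game for all such sets simultaneously. Under discounting, it is feasible for discount factors near one, and its equilibrium error tends to zero. It also closes the gap of the single-kernel surrogate of Chang et al. in this limit.

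Given bounds on the constants in the three assumptions, a randomized construction reaches any prescribed accuracy with high probability and a polynomial effective horizon. Each step takes polynomial time, plus calls to a solver for non-robust games. No solver is needed when the agents share a reward.

## 1 INTRODUCTION

Vehicles in a fleet, or robots in a warehouse, pursue their own goals under limits on energy and risk, with an imperfect model of their surroundings. Chang et al. [9] formalize this situation as a *Robust Constrained Markov Game* (RCMG), with the *Robust and Feasible Nash Equilibrium* (RFNE) as its solution concept.

Each reward and each cost has its own worst-case kernel, which makes the RFNE difficult to handle. Chang et al. therefore pass to a surrogate in which one kernel acts on the whole Lagrangian, and call its saddle points *Upper-RFNE*. Their method recovers an RFNE if its iteration stabilizes and the surrogate happens to be tight.

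This leaves two questions. Can robust dynamic programming and dual updates deliver a true RFNE without a tightness assumption? And what can agents do when they have no usable description of the uncertainty set? We answer both for patient agents facing an adaptive adversary, with any number of agents and constraints. Our positive results assume irreducibility, a Slater condition, and positive diameter at one state (Assumptions 3.1–3.3).

- **The surrogate.** Every Upper-RFNE is an RFNE (Lemma 4.2). However, a two-state game has no Upper-RFNE at any discount factor, which contradicts Theorem 5.7 of [9] (Example 4.3). Closing the surrogate gap requires both memory and patience.
- **A reduction to non-robust games.** Any solver for non-robust constrained games yields, with high probability, an exactly feasible $\varepsilon$-Upper-RFNE. The effective horizon and the work per step are polynomial. The construction uses three bounds on the uncertainty set and never reads the set itself (Theorem 5.4).
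- **A universal equilibrium.** One profile, which does not even use these bounds, is an exact average-reward RFNE for every uncertainty set satisfying the assumptions. Each agent's robust value equals its lowest payoff over all stationary equilibria of all the non-robust games in the set (Theorem 5.5). This value is NP-hard to approximate (Proposition 6.1), and the agents never compute it.

## 2 RELATED WORK

**Robust and Constrained Markov Games** Stationary equilibria exist in constrained games with a known kernel [2]. They also exist in unconstrained robust games, with discounting [14] or with average reward under irreducibility [19]. Learning methods such as [20] estimate the nominal kernel but take the shape and radius of the uncertainty set as input. The closest work is [9], from which we take the model and the surrogate.

**Robust Constrained MDPs** Strong duality can fail for stationary policies [23], and optimizing over them is NP-hard even for rectangular sets [15]. Ganguly and Ghosh [11] show that Markov policies can be suboptimal, and work with the adaptive adversary that we also use. These results concern a single agent.

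**Approachability** Blackwell's theory [5], extended to Markov systems in [21], secures several objectives at once against an adversary. Opportunistic versions adapt to the actions the adversary actually uses [3, 18]. They give payoff guarantees, but do not control deviations by several self-interested agents. Our recovery routine combines the response-based method of Bernstein and Shimkin [4], epochs with a frozen direction as in [18], and the monotonicity argument of delayed Q-learning [22].

**Equilibria in Unknown Environments** Learning equilibria [7] and ex post equilibria of uncertain repeated games [8, 16] also ask one profile to work in many environments, without cost constraints. We borrow three further ideas: acting on a hypothesis until a test rejects it [10], choosing a threshold at random [12], and using ambiguous messages to provide incentives [6].

## 3 PRELIMINARIES

**Robust Constrained Markov Games** There are $N$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$ with product $\mathcal A$, and an arbitrary initial distribution. Agent $i$ has a reward $R_i(s,a,s')$, costs $C_{i,j}(s,a,s')$ and per-step thresholds $c_{i,j}$, for $j=1,\dots,J$. All take values in $[0,1]$. We collect the rewards and slacks in a vector $g\in[-1,1]^d$, where $d=N(J+1)$:
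$$g_{i,0}=R_i,\qquad g_{i,j}=c_{i,j}-C_{i,j}.$$
For $z\in\mathbb R^d$ and $\lambda\in\mathbb R^J_+$, let $\mathcal L_i(z,\lambda)=z_{i,0}+\sum_{j\ge1}\lambda_jz_{i,j}$.

The uncertainty set is $\mathcal P=\bigotimes_{s,a}\mathcal P(s,a)$, with compact convex factors. Distances between distributions are in $\ell_1$. We write $\mathcal P^r$ for the set of kernels whose every row is within $r$ of the corresponding $\mathcal P(s,a)$.

States and joint actions are public. A policy $\pi_i$ maps histories to $\Delta(\mathcal A_i)$, and agents randomize independently. A strategy $\nu$ of nature selects a row in $\mathcal P(s_t,a_t)$ after seeing the history and $a_t$. Against stationary policies, this gives the same discounted worst cases as a fixed kernel [13].

For a stage payoff $f$, let $S_t=\mathbf E_{\pi,\nu}\sum_{u<t}f_u$. Its value $\mathrm{val}(f;\pi,\nu)$ is $\liminf_t S_t/t$ under the average criterion. Under discounting it is
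$$(1-\gamma)\,\mathbf E_{\pi,\nu}\sum_{t\ge0}\gamma^tf_t=(1-\gamma)^2\sum_{t\ge1}\gamma^{t-1}S_t.\tag{1}$$

**Nominal Games** For a stationary profile $x$ and a fixed irreducible kernel $P$, let $z(x,P)$ be the long-run average of $g$. We call $x$ an *$\eta$-FNE of $P$* if two conditions hold:

- every slack satisfies $z_{i,j}(x,P)\ge-\eta$;
- no agent gains more than $\eta$ from a stationary deviation under which its own slacks are nonnegative.

An FNE (feasible Nash equilibrium) is a $0$-FNE. We call $\mathcal P$ *admissible* if it satisfies the following assumptions for some $\tau\ge1$ and $\xi,\delta\in(0,1]$.

**Assumption 3.1** (Irreducibility). From any state, any other state is reached in expected time at most $\tau$, however the joint actions and the rows of $\mathcal P$ are chosen.

**Assumption 3.2** (Slater). For each $P\in\mathcal P$, agent $i$ and stationary $x_{-i}$, some stationary $x_i$ gives $z_{i,j}(x,P)\ge\xi$ for all $j\ge1$.

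**Assumption 3.3** (Positive diameter). At a designated state $s^*$, every set $\mathcal P(s^*,a)$ has diameter at least $\delta$.

The policy in Assumption 3.2 may depend on $P$. Assumption 3.3 holds, for example, for total variation and contamination balls of positive radius when $|\mathcal S|\ge2$.

We use two known facts about a kernel $P$ satisfying Assumptions 3.1 and 3.2.

- **(F1)** The average-reward game with kernel $P$ has a stationary FNE [2, Theorem 2.1]. Lowering the thresholds by $\xi/2$ shows that some stationary profile has all slacks at least $\xi/2$.
- **(F2)** A constrained best response is a linear program over occupation measures [1]. By duality, an $\eta$-FNE $x$ has multipliers $\lambda_i\ge0$ with
$$\max_{y_i}\mathcal L_i\big(z(y_i,x_{-i},P),\lambda_i\big)\le z_{i,0}(x,P)+\eta,\qquad\|\lambda_i\|_1\le1/\xi.\tag{2}$$
The norm bound follows by inserting the Slater policy, since the optimum is at most $1$. Conversely, (2) implies the second condition of an $\eta$-FNE.

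## 4 ROBUST FEASIBLE EQUILIBRIA AND THE SURROGATE

A profile $\pi$ is *feasible for agent $i$* if $\mathrm{val}(g_{i,j};\pi,\nu)\ge0$ for all $j\ge1$ and all $\nu$. It is *feasible* if this holds for every agent. The robust value and the surrogate Lagrangian are
$$\bar V_i(\pi)=\inf_\nu\mathrm{val}(g_{i,0};\pi,\nu),\qquad\bar V_i^{SL}(\pi,\lambda)=\inf_\nu\mathrm{val}(\mathcal L_i(g,\lambda);\pi,\nu).$$

**Definition 4.1.** A feasible profile $\pi$ is an *$\varepsilon$-RFNE* if $\bar V_i(\pi_i',\pi_{-i})\le\bar V_i(\pi)+\varepsilon$ whenever $(\pi_i',\pi_{-i})$ is feasible for $i$. A profile $\pi$ is an *$\varepsilon$-Upper-RFNE* if each agent has a multiplier $\lambda_i^*\ge0$ with
$$\bar V_i^{SL}(\pi_i',\pi_{-i},\lambda_i^*)\le\bar V_i^{SL}(\pi,\lambda)+\varepsilon\qquad\text{for all }\pi_i'\text{ and all }\lambda\ge0.$$

For $\varepsilon=0$, the latter is the saddle-point condition (10) of [9], extended to history-dependent play.

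**Lemma 4.2.** *A profile $\pi$ is an $\varepsilon$-Upper-RFNE if and only if it is feasible and each agent has a $\lambda_i^*\ge0$ with*
$$\sup_{\pi_i'}\bar V_i^{SL}(\pi_i',\pi_{-i},\lambda_i^*)\le\bar V_i(\pi)+\varepsilon.\tag{3}$$
*Every $\varepsilon$-Upper-RFNE is an $\varepsilon$-RFNE.*

*Proof.* If a profile is infeasible for $i$, then $\inf_\lambda\bar V_i^{SL}=-\infty$. If it is feasible for $i$, then $\bar V_i^{SL}\ge\bar V_i$ for every $\lambda$, with equality at $\lambda=0$. Applying this to $\pi$ gives the equivalence. Applying it to a feasible deviation in (3) gives the last claim. □

**Example 4.3** (Memory and patience are needed). Take one agent, with states and actions in $\{0,1\}$. At every pair, nature chooses $p=\Pr(s'=1)\in[1/4,1/2]$. Let $R=C=as'$ and $c=1/4$. This set is admissible.

The left side of (3) is at least $1/4$. If $\lambda^*\le1$, always playing $1$ achieves this. If $\lambda^*\ge1$, always playing $0$ does.

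Suppose a Markov policy plays $1$ with probabilities $x_0,x_1$ in the two states at time $t\ge1$. Its expected reward at that time is $(3x_0+x_1)/16$ under $p\equiv1/4$. Its expected cost is $(x_0+x_1)/4$ under $p\equiv1/2$. The former is at most $3/4$ of the latter, and this also holds at $t=0$. Feasibility therefore forces $\bar V\le3/16$. So no Markov policy is an $\varepsilon$-Upper-RFNE for $\varepsilon<1/16$, at any discount factor.

With arbitrary memory and $\gamma<1$, the bound $\bar V\ge1/4$ forces action $1$ along every state sequence. The cost under $p\equiv1/2$ is then $1/2>c$. So no exact Upper-RFNE exists.

The argument uses only constant kernels and stationary deviations. It therefore also refutes Theorem 5.7 of [9], which asserts that every finite RCMG has a stationary Upper-RFNE.

## 5 METHODS

The agents cannot search for the worst kernel, because they do not know $\mathcal P$. Instead, they read a proposed kernel from the observed transitions. They play an equilibrium of that kernel for as long as the data agree with it, and otherwise switch to a recovery routine that protects every reward and constraint.

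Nature need not send a meaningful proposal. But it is able to propose the kernel that is worst for agent $i$ and then follow it. A pessimistic agent must allow for this, and in that case no feasible deviation helps.

**Parameters** We double $\tau$ and halve $\xi$ once and for all. By Lemma A.2, Assumptions 3.1 and 3.2 then hold on the larger set $\mathcal P^+=\mathcal P^{\xi/(2\tau)}$. Given $\varepsilon\in(0,1)$ and an integer $L\ge1$, let $M=|\mathcal S||\mathcal A|$ and
$$\eta=\frac{\varepsilon\xi^2}{700},\qquad\alpha=\frac{44\eta}{\xi},\qquad1-\beta=\frac{\eta}{2\tau},\qquad\kappa=\min\Big\{\frac\delta5,\ \frac{\eta\xi}{24\tau(2L+1)}\Big\}.$$
For a batch size $n$, define the following integers by rounding up:
$$b=|\mathcal S|\Big(M+\sum_i|\mathcal A_i|\Big)\lceil\log_2(n+1)\rceil,\qquad B=\frac{4nM}{\eta(1-\beta)},\qquad K=\frac{2M}{\eta(1-\beta)},$$
$$T_0=\frac{2\tau M(b+1)n}{\eta},\qquad T_1=\frac{5dKB}{\eta},\qquad T=\frac1\eta\max\Big\{2T_0,\ T_1,\ 10\tau nM,\ \frac{36\tau^2}{\eta}\Big\}.$$
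Take the least $n\ge(|\mathcal S|+\sum_i|\mathcal A_i|)/\kappa$ with $MT2^{|\mathcal S|}e^{-n\kappa^2/2}\le\eta$. Since $T$ grows as $n\log n$, all these numbers are polynomial in the game size, $\tau$, $1/\xi$, $1/\delta$, $1/\varepsilon$ and $L$.

Within each phase or block below, the visits to a pair $(s,a)$ are cut into consecutive *batches* of $n$. The *row* of a batch is its empirical distribution of next states. A *grid* kernel or profile has all entries in $\frac1n\mathbb Z$, so $b$ bits can encode one of each.

**Designs** A *design* interprets each $b$-bit string either as invalid or as a *valid proposal* $(P,x)$, where $P$ is a grid kernel and $x$ a stationary profile. It also assigns a *credit* $w(P)\in[-1,1]^d$ to each grid kernel. We require:

- **(D1)** If $(P,x)$ is valid and $P\in\mathcal P^+$, then $x$ is an $\eta$-FNE of $P$.
- **(D2)** For each grid kernel $P\in\mathcal P^+$, the credit $w(P)$ is the payoff vector under $P$ of a stationary, possibly correlated, joint policy. Its slacks are at least $-\eta$, and some valid $(P,x)$ has $z_{i,0}(x,P)\le w_{i,0}(P)$ for all $i$.

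We use three designs, none of which depends on $\mathcal P$. Where a computation is undefined for a kernel, any fixed default is used.

1. *Solver design.* A nominal solver $O$ is a deterministic map from rational kernels to stationary profiles of polynomial bit length. It returns an $\eta$-FNE whenever the kernel satisfies Assumptions 3.1 and 3.2. The valid proposals are the pairs $(P,O(P))$, and $w(P)=z(O(P),P)$.
2. *Exhaustive design.* A grid pair $(P,x)$ is valid if $x$ is an $\eta$-FNE of $P$. This is checked by linear programming. The credit is $z(x,P)$ for the first valid $x$, which exists by (F1) and Lemma A.3.
3. *Common-reward design.* If $R_1=\dots=R_N$, keep the exhaustive proposals. Obtain $w(P)$ by maximizing the reward over joint occupation measures with all slacks at least $-\eta$. Every valid $x$ is feasible for this linear program, so (D2) holds.

---

**Algorithm 1** One round of $T$ steps, with seed $\ell\in\{1,\dots,L\}$ and tolerance $r=2\ell\kappa$

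1. **Listen** ($T_0$ steps). Play a fixed joint action. Take the first joint action to complete $b+1$ batches at $s^*$, with rows $q_0,\dots,q_b$. Set bit $m$ to $1$ exactly when $\|q_m-q_0\|_1>\delta/2$. If there is no such action, the message is invalid.
2. **Audit** ($T_0$ steps). At each state, rotate through the joint actions. Record the first row of each pair that completes a batch.
3. **Reserve** ($\lceil\alpha T\rceil$ steps). Run Recover$(w^0)$, where the constant credit $w^0$ has rewards $0$ and slacks $\xi/2$.
4. **Trust.** Enter this phase if the message is a valid $(P,x)$ and every recorded row is within $r$ of the corresponding row of $P$. Play $x$ until some batch has a row farther than $r$ from that of $P$, or the round ends.
5. **Recovery.** Run Recover$(w)$ for any remaining steps.

**Subroutine Recover$(w)$**

Initialize each list $\hat{\mathcal P}(s,a)$ with its audit row, or with any grid row if there is none. Set $Z=0\in\mathbb R^d$ and repeat the following *epoch*.

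1. Set $\theta=Z^+/\|Z^+\|_1$, or $\theta=0$ if $Z^+=0$.
2. For each of $K$ *blocks*:
   - Solve the robust Bellman equation
   $$Q(s,a)=\min_{p\in\hat{\mathcal P}(s,a)}\sum_{s'}p(s')\Big(\theta\cdot g(s,a,s')+\beta\max_{a'}Q(s',a')\Big).\tag{4}$$
   - Let $P_\theta$ consist of minimizing rows, and record the credit $w(P_\theta)$.
   - Play greedy joint actions for $B$ steps. Then add the rows of all batches completed in the block to the lists.
3. Update $Z\leftarrow Z+\bar w-\bar g-3\eta\mathbf 1$, where $\bar w$ and $\bar g$ are the epoch's mean credit and mean realized payoff.

---

Ties are broken in a fixed order. Each agent can thus run the algorithm from the public history, with no communication and no correlating device.

Let $\mathcal G$ be the event that both of the following hold in a round:

- **(G1)** For every $n$ consecutive visits to a pair, the empirical row is within $\kappa$ of the mean of the rows nature used at those visits.
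- **(G2)** In each of the first two phases, every state is visited at least $|\mathcal A|(b+1)n$ times.

Lemma A.4 gives $\Pr(\mathcal G)\ge1-3\eta$ under any behavior. For $\kappa\le\varrho\le(2L+1)\kappa$, define
$$v_i(\varrho)=\min\{z_{i,0}(x,P):(P,x)\text{ valid},\ P\in\mathcal P^\varrho\}.$$
The set is nonempty by (D2). The function $v_i$ is nonincreasing and takes values in $[0,1]$.

The next three lemmas assume that $\mathcal P$ is admissible with the stated constants. They hold from any initial state and are proved in Appendices B and C.

**Lemma 5.1** (Recovery). *Let $y\in[-1,1]^d$. Suppose that for each grid kernel $P\in\mathcal P^\kappa$, some stationary joint policy $x$ has $y\le w(P)\le z(x,P)$. If all agents follow Recover$(w)$, then on $\mathcal G$ its first $t$ steps have total payoff at least $t(y_k-4\eta)-T_1$ in every coordinate $k$.*

**Lemma 5.2** (Guarantee). *Suppose all agents follow Algorithm 1. Against every strategy of nature, the expected average over the round is at least $\eta$ for each slack, and at least $v_i(r+\kappa)-2\alpha$ for the reward of agent $i$.*

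**Lemma 5.3** (Deviation bound). *Let $(P,x)$ be valid with $P\in\mathcal P^{r-\kappa}$. Let $\lambda\ge0$ and $u\ge0$ satisfy $\|\lambda\|_1\le1/\xi$ and $\max_{y_i}\mathcal L_i(z(y_i,x_{-i},P),\lambda)\le u$. If the other agents follow Algorithm 1, nature has a strategy that holds the expected round average of $\mathcal L_i(g,\lambda)$ to at most $u+4\alpha/\xi$, whatever agent $i$ does.*

The guarantee involves the radius $r+\kappa$, while the deviation bound involves $r-\kappa$. Equilibrium payoffs can jump between these radii. A random seed makes this unlikely.

**Theorem 5.4** (Reduction to nominal games). *Fix the rewards, costs, thresholds and $s^*$, the constants $\tau,\xi,\delta$, numbers $\varepsilon,\zeta\in(0,1)$, and a nominal solver $O$. Let $L=\lceil2N/(\varepsilon\zeta)\rceil$, and let $\pi^\ell$ repeat Algorithm 1 with the solver design and the fixed seed $\ell$. For every $\mathcal P$ admissible with these constants, the following hold.*

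1. *For every $\ell$ and every $\gamma\in[1-\eta/(2T),1)$, the profile $\pi^\ell$ is feasible. Each agent has $\bar V_i(\pi^\ell)\ge z_{i,0}(O(P),P)-\varepsilon$ for some $P\in\mathcal P^\varepsilon$.*
2. *For all but at most $\zeta L$ seeds, $\pi^\ell$ is an $\varepsilon$-Upper-RFNE, and hence an $\varepsilon$-RFNE, for all these $\gamma$.*
3. *The length $T$ and the time per step, apart from calls to $O$, are polynomial in the size of the payoff tables, $\tau$, $1/\xi$, $1/\delta$, $1/\varepsilon$ and $1/\zeta$.*

*If the agents share a reward, the common-reward design gives the same conclusions without a solver. In that case $O(P)$ in part 1 is replaced by some $\eta$-FNE of $P$.*

*Proof.* Suppose a payoff in $[-1,1]$ has expected average at least $v\in[-1,1]$ in every round. Then $S_t\ge tv-2T$. By (1), its discounted value is at least $v-2T(1-\gamma)\ge v-\eta$. Lemma 5.2 therefore gives feasibility and
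$$\bar V_i(\pi^\ell)\ge v_i(r+\kappa)-2\alpha-\eta.$$
This proves part 1.

Next take a proposal attaining $v_i(r-\kappa)$, with its multiplier $\lambda_i^*$ from (2). Let nature use Lemma 5.3 in every round, with $u=v_i(r-\kappa)+\eta$. Since $|\mathcal L_i(g,\lambda_i^*)|\le2/\xi$, an incomplete round adds at most $2T/\xi$ to $S_t$. By (1),
$$\sup_{\pi_i'}\bar V_i^{SL}(\pi_i',\pi^\ell_{-i},\lambda_i^*)\le v_i(r-\kappa)+\eta+4\alpha/\xi+\eta/\xi.$$
The error terms in the two displays total at most $7\alpha/\xi\le\varepsilon/2$. Hence (3) holds unless
$$v_i((2\ell-1)\kappa)-v_i((2\ell+1)\kappa)>\varepsilon/2.$$
These differences are nonnegative and sum over $\ell$ to at most $1$. Each agent thus excludes at most $2/\varepsilon$ seeds, and Lemma 4.2 gives part 2.

For part 3, the lists and the vector $\theta$ have polynomial bit length, because they are reset in each round. The solution of (4) is then rational with polynomial bit length. Value iteration contracts by $\beta$, so polynomially many iterations followed by rational rounding find it exactly. The remaining work is linear algebra and linear programming.

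Parts 1 and 2 used only (D1) and (D2), so they also apply to the common-reward design. □

The seed is drawn once, before play, and is part of the profile. The exhaustive design lets us remove the seed, the constants and the error.

**Theorem 5.5** (Universal equilibrium). *Fix the rewards, costs, thresholds and $s^*$. There is one profile $\pi^*$ such that the following hold for every admissible $\mathcal P$, where*
$$V_i^*=\min\{z_{i,0}(x,P):P\in\mathcal P,\ x\text{ a stationary FNE of }P\}.$$

1. *Under the average criterion, $\pi^*$ is an exact Upper-RFNE and an exact RFNE, with $\bar V_i(\pi^*)=V_i^*$.*
2. *For every $\varepsilon>0$ there is $\gamma_0<1$, depending on $\varepsilon$ and $\mathcal P$, such that $\pi^*$ is an $\varepsilon$-Upper-RFNE for all $\gamma\in[\gamma_0,1)$. In particular, it is exactly feasible for these $\gamma$. Its robust values converge to $V^*$ as $\gamma\to1$.*

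*Proof.* For $m\ge2$, a *level-$m$ round* is Algorithm 1 with the exhaustive design and
$$L=1,\qquad\tau=m,\qquad\xi=\delta=\varepsilon=1/m.$$
Write $\eta_m$, $\kappa_m$, $T^{(m)}$ and $v_i^{(m)}$ for the resulting quantities. The profile $\pi^*$ plays the levels in order. It repeats level $m$ until at least $mT^{(m+1)}/\eta_m$ steps have been spent there.

Fix an admissible $\mathcal P$. For all large $m$, the level-$m$ constants are valid for $\mathcal P$, so Lemmas 5.2 and 5.3 apply.

*Lower bound.* Suppose $x_m$ is an $\eta_m$-FNE of $P_m$, and the distance from $P_m$ to $\mathcal P$ tends to zero. The multipliers in (2) are bounded in terms of the true Slater constant. By Lemma A.2, we can pass to the limit in (2) and in the slack inequalities. So every limit point of $(P_m,x_m)$ is an exact FNE of a kernel in $\mathcal P$.

Together with (F1), this shows that the minimum defining $V_i^*$ is attained, and that $\liminf_mv_i^{(m)}(3\kappa_m)\ge V_i^*$. By Lemma 5.2, a level-$m$ round has expected average reward at least $V_i^*-o(1)$ and expected average slacks at least $\eta_m$.

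*Upper bound.* Fix a pair attaining $V_i^*$, with multiplier $\lambda_i^*$. By Lemma A.3, rounding it to the level-$m$ grid gives a valid proposal whose kernel lies in $\mathcal P^{\kappa_m}=\mathcal P^{r-\kappa_m}$. Lemma 5.3 applies with $u=V_i^*+\eta_m$, and with the same $\lambda_i^*$ at every large level. So one strategy $\nu_i$ holds the expected round averages of $\mathcal L_i(g,\lambda_i^*)$ to $V_i^*+o(1)$, against every deviation of agent $i$.

*Summing over rounds.* At a time $t$ in level $m+1$, the incomplete round has length at most $T^{(m+1)}\le t/m$. We obtain three bounds.

- For the reward of agent $i$, $S_t\ge tV_i^*-o(t)$, uniformly in $\nu$.
- For each slack, $S_t\ge(m-1)T^{(m+1)}-O(1)$, which tends to infinity uniformly in $\nu$.
- For $\mathcal L_i(g,\lambda_i^*)$ under $\nu_i$, $S_t\le tV_i^*+o(t)$, uniformly in the deviation.

Divide by $t$ and apply Lemma 4.2. Since feasibility gives $\bar V_i(\pi^*)\le\bar V_i^{SL}(\pi^*,\lambda_i^*)$, this proves part 1.

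For part 2, choose $t_0$ such that every slack has $S_t\ge1$ for $t\ge t_0$. By (1), its discounted value is at least $(1-\gamma)\big(\gamma^{t_0}-(1-\gamma)t_0^2\big)$, which is positive for $\gamma$ near $1$. Inserting the other two bounds in (1) gives (3) and the convergence of the values. □

## 6 HARDNESS OF THE EQUILIBRIUM VALUE

Even agents who knew $\mathcal P$ could not efficiently compute $V^*$, unless P = NP. The following reduction is in the spirit of the hardness results for approachability in [17].

**Proposition 6.1.** *Approximating $V^*$ within $1/4$ is NP-hard. This holds for one agent and an explicitly given admissible $\mathcal P$ with polynomially bounded $\tau$, $1/\xi$ and $1/\delta$, when the number of constraints is part of the input.*

*Proof.* Take a 3-CNF formula with $q$ variables and three distinct literals per clause. The states are the $2q$ literals. There is one action per clause, with reward $1$, and an idle action with reward $0$.

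With probability $1/2$ the next state is uniform. Otherwise it is drawn from a distribution that nature chooses on the literals of the clause, or on all literals after idling.

Each literal $l$ has a cost with threshold $1/2+1/(16q)$. This cost is $1/2$ after idling, and $\frac12+\frac12(\mathbf 1\{s'=l\}-\mathbf 1\{s'=\neg l\})$ after a clause action. The assumptions hold with $\tau=4q$, $\xi=1/(16q)$ and $\delta=1$.

Suppose the formula is satisfiable, and let nature always pick a true literal. If clause actions have frequency $\phi$, the costs of the $q$ true literals sum to $q/2+\phi/4$. Feasibility gives $\phi\le1/4$, so $V^*\le1/4$.

Suppose it is unsatisfiable. Fix a kernel and a state, and identify the literals with signed unit vectors in $\mathbb R^q$. Let $\mu_a$ be the expected next state under clause $a$. If $0\notin\mathrm{conv}\{\mu_a\}$, some $\theta$ has $\theta\cdot\mu_a>0$ for all $a$. The signs of $\theta$ would then satisfy every clause. Hence at every state some mixture of clauses makes all expected costs $1/2$, and $V^*=1$. □

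## 7 DISCUSSIONS

For patient agents and admissible sets, robust feasible equilibria can be built from non-robust ones by robust dynamic programming and dual updates. The tightness of the surrogate, which is a hypothesis in [9], is produced here by the policies themselves.

**Uncertainty Set Modeling** The equilibrium conditions of agent $i$ involve only the set against which that agent evaluates policies. Theorems 5.4 and 5.5 therefore remain true when the agents hold different, private admissible sets. Moreover, Lemma 5.2 does not use Assumption 3.3. If nature in fact stays within a smaller set, even a single kernel, the agents receive the reward guarantee of that smaller set.

**Limitations** The deviation bound needs a nature that can vary its rows over time. If nature must commit to one kernel, feasibility and the reward guarantees still hold, but we do not prove the equilibrium property. The equilibria are Nash equilibria from the initial distribution, and we do not claim subgame perfection. Theorem 5.5 selects the lowest nominal equilibrium payoffs and gives no rate, whereas Theorem 5.4 follows the solver's selection.

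**Scalability** The bounds are polynomial in the joint-action tables, and their degrees are large. For general rewards, the cost of the nominal solver remains. Reducing the horizon and weakening Assumptions 3.1 and 3.3 are open problems.

# Supplementary Materials

## A PRELIMINARIES

We write $P[f+h](s,a)=\sum_{s'}P(s'\mid s,a)\big(f(s,a,s')+h(s')\big)$. Norms of functions are sup norms.

**Lemma A.1.** *Let $P$ satisfy Assumption 3.1, and let $f$ be a stage payoff.*

1. *For any discount factor $\beta$, the unnormalized value $W$ of a stationary joint policy satisfies $\max W-\min W\le2\tau\|f\|$.*
2. *For a stationary joint policy $x$ with average payoff $e$, some $h$ with $\|h\|\le2\tau\|f\|$ solves*
$$e+h(s)=\sum_ax(a\mid s)P[f+h](s,a).$$
3. *The same holds for the optimality equation of agent $i$ against a stationary $x_{-i}$. There the right side is maximized over $a_i$, and $e$ is the best-response average.*

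*Proof.* Let $\sigma$ be the hitting time of $s'$ from $s$. Then
$$W(s)-W(s')=\mathbf E\Big[\sum_{t<\sigma}\beta^tf_t-(1-\beta^\sigma)W(s')\Big].$$
Each of the two terms is at most $\sigma\|f\|$ in absolute value, which proves part 1.

For parts 2 and 3, take the corresponding discounted Bellman equation and fix $s'$. Let $\beta\to1$ along a subsequence on which $W-W(s')$ and $(1-\beta)W(s')$ converge. Averaging the limiting equation under invariant distributions identifies $e$. □

**Lemma A.2.** *Let $P$ and $P'$ be irreducible, with $P$ satisfying Assumption 3.1. Suppose their rows differ by at most $r_1$, and the joint action distributions of $x$ and $x'$ differ by at most $r_2$ at each state. Then*
$$\|z(x,P)-z(x',P')\|_\infty\le3\tau(r_1+r_2).$$
*If $\mathcal P$ satisfies Assumptions 3.1 and 3.2 with $(\tau,\xi)$, then $\mathcal P^{\xi/(6\tau)}$ satisfies them with $(2\tau,\xi/2)$.*

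*Proof.* Take $h$ from Lemma A.1(2) for $f=g_k$, so that $\|g_k+h\|\le3\tau$. Replacing $(x,P)$ by $(x',P')$ changes the right side of that equation by at most $3\tau(r_1+r_2)$. Average under the invariant distribution of $(x',P')$.

For the second claim, fix a target state. Let $H(s)\in[0,\tau]$ be the supremum of its expected hitting time from $s$ under $\mathcal P$. Off the target, $H(s)\ge1+p\cdot H$ for all $a$ and all $p\in\mathcal P(s,a)$. Moving $p$ by at most $1/\tau$ changes $p\cdot H$ by at most $1/2$. So $H$ falls by at least $1/2$ per step in expectation, and hitting times are at most $2\tau$. The first claim then gives the Slater margin. □

**Lemma A.3** (Rounding). *Let $x$ be an FNE of $P\in\mathcal P^+$, with multipliers $\lambda_i$ as in (2). Let $P'\in\mathcal P^+$ have rows within $\kappa$ of those of $P$. Then some grid profile $x'$ is an $\eta$-FNE of $P'$ and satisfies*
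$$\max_{y_i}\mathcal L_i(z(y_i,x'_{-i},P'),\lambda_i)\le z_{i,0}(x,P)+\eta/2\qquad\text{for all }i.$$

*Proof.* A distribution on $m$ points is within $m/n$ of the grid. By the choice of $n$, every kernel is therefore within $\kappa$ of a grid kernel, and we can round $x$ so that the agents' errors sum to at most $\kappa$ at each state.

By Lemma A.2, every payoff coordinate moves by at most $6\tau\kappa\le\eta\xi/4$. This holds both for the profile and for each deviation $y_i$. Since $1+\|\lambda_i\|_1\le2/\xi$, the display follows. Rewards and slacks fall by at most $\eta/4$, so the slack condition and (2) hold for $(P',x')$. □

**Lemma A.4.** *Under any behavior of the agents and nature, $\Pr(\mathcal G)\ge1-3\eta$.*

*Proof.* Fix a pair, a window of $n$ consecutive visit indices, and a set $X\subseteq\mathcal S$. At these visits, the variables $\mathbf 1\{s_{t+1}\in X\}-p_t(X)$ are martingale differences, each confined to an interval of length $1$. By the Azuma–Hoeffding inequality, their sum exceeds $n\kappa/2$ with probability at most $e^{-n\kappa^2/2}$. There are at most $MT2^{|\mathcal S|}$ choices, so (G1) fails with probability at most $\eta$.

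The expected time of the $m$-th visit to a given state is at most $2\tau m$. By Markov's inequality and a union bound over states, (G2) fails in each of the two phases with probability at most $2\tau M(b+1)n/T_0\le\eta$. □

## B PROPERTIES OF THE RECOVERY ROUTINE

*Proof of Lemma 5.1.* The argument is pathwise on $\mathcal G$. By (G2), every pair has an audit row. By (G1) and convexity, every listed row is within $\kappa$ of $\mathcal P(s,a)$. So each $P_\theta$ is a grid kernel in $\mathcal P^\kappa$.

*One block.* Let $f=\theta\cdot g$, let $Q$ solve (4), and put $W=\max_aQ$. Let $Q'$ and $W'$ be the solutions for the same $\theta$ after the block's rows have been added. Longer lists give smaller minima, so $Q'\le Q$. Put $\Delta=\sum_{s,a}(Q-Q')(s,a)$ and
$$D_t=f_t+\beta W(s_{t+1})-W(s_t).$$
Greedy play gives $W(s_t)=Q(s_t,a_t)$. Consider a batch at $(s,a)$ with row $p$. Since $W\ge W'$ and $p$ is in the new list, the mean of $D_t$ over this batch is
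$$p[f+\beta W](s,a)-Q(s,a)\ \ge\ Q'(s,a)-Q(s,a)\ \ge\ -\Delta.$$
Fewer than $nM$ steps lie outside complete batches, and $|D_t|\le2/(1-\beta)$. Also
$$f_t=D_t+(1-\beta)W(s_{t+1})+W(s_t)-W(s_{t+1}).$$
Summing over the block gives
$$\frac1B\sum_tf_t\ \ge\ (1-\beta)\min W-\Delta-\frac{2nM+2}{(1-\beta)B}\ \ge\ (1-\beta)\min W-\Delta-\eta.\tag{5}$$

Next, $W(s)\ge P_\theta[f+\beta W](s,a)$ for all $a$. Average this under the invariant state–action distribution of any stationary joint policy $x$ with kernel $P_\theta$. We get $(1-\beta)\max W\ge\theta\cdot z(x,P_\theta)$.

The function $W$ is the value of the greedy policy under $P_\theta$, so its span is at most $2\tau$ by Lemma A.1. Since $\theta\ge0$, the hypothesis on $w$ gives
$$(1-\beta)\min W\ge\theta\cdot w(P_\theta)-\eta.\tag{6}$$

*One epoch.* The vector $\theta$ is fixed, so the terms $\Delta$ telescope. Their sum is at most $2M/(1-\beta)\le\eta K$. By (5) and (6), $\theta\cdot(\bar w-\bar g)\le3\eta$.

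*All epochs.* The increment $Y=\bar w-\bar g-3\eta\mathbf 1$ thus satisfies $Z^+\cdot Y\le0$ and $\|Y\|_2^2\le9d$. Therefore
$$\|(Z+Y)^+\|_2^2\le\|Z^++Y\|_2^2\le\|Z^+\|_2^2+9d.$$
After $e$ epochs, $Z_k\le3\sqrt{de}\le\eta e+9d/(4\eta)$. Every credit is at least $y$, so the total payoff in coordinate $k$ is at least
$$KB\big(e(y_k-4\eta)-9d/(4\eta)\big).$$
An incomplete epoch loses at most a further $2KB$. Finally, $KB(9d/(4\eta)+2)\le T_1$. □

## C PROPERTIES OF ONE ROUND

The parameters satisfy $3\tau r\le\eta$ and $\mathcal P^{r+\kappa}\subseteq\mathcal P^+$. Phases 4 and 5 together last $T'$ steps, where $(1-\alpha-2\eta)T\le T'\le T$.

### C.1 GUARANTEE

*Proof of Lemma 5.2.* Set $y_{i,0}=v_i(r+\kappa)$ and $y_{i,j}=-\eta$ for $j\ge1$. Fix a coordinate $k$.

On $\mathcal G$, every pair is audited. So the trust phase can start only with a kernel $P\in\mathcal P^{r+\kappa}$, and then $z(x,P)\ge y$ by (D1). Let $h$ be the function of Lemma A.1(2) for $(x,P)$ and $g_k$. During the trust phase,
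$$g_{k,t}-z_k(x,P)=\big[h(s_t)-h(s_{t+1})\big]+\big[g_{k,t}+h(s_{t+1})-P[g_k+h](s_t,a_t)\big]+X_t,$$
where
$$X_t=P[g_k+h](s_t,a_t)-\sum_ax(a\mid s_t)P[g_k+h](s_t,a).$$

We bound the three terms in turn.

- The first bracket sums to at least $-4\tau$.
- The second has mean at least $-3\tau r\ge-\eta$ over each batch that passes the test. At most $nM$ steps lie outside such batches, and each contributes at least $-6\tau$.
- Let $X$ be the sum of the $X_t$ if the trust phase starts with $P\in\mathcal P^{r+\kappa}$, and $0$ otherwise. This is a stopped martingale with increments at most $6\tau$ in absolute value. Hence $\mathbf E|X|\le6\tau\sqrt T\le\eta T$.

On $\mathcal G$, a trust phase of length $\sigma\ge0$ therefore earns at least $\sigma y_k-2\eta T-|X|$. By (D2) and Lemma 5.1, the recovery phase earns at least $(T'-\sigma)y_k-5\eta T$. Together they earn at least
$$T'y_k-7\eta T-|X|.$$

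Let $k$ be a slack. The first two phases earn at least $-\eta T$. By (F1) and Lemma 5.1, the reserve phase earns at least $\alpha\xi T/2-5\eta T=17\eta T$. On $\mathcal G$, the round thus earns at least $8\eta T-|X|$. The complement of $\mathcal G$ lowers the expectation by at most $2T\cdot3\eta$. The expected total is at least $(8-1-6)\eta T=\eta T$.

Let $k$ be a reward. The first three phases earn at least $0$. The same computation gives an expected total of at least $T(y_k-\alpha-16\eta)\ge T(y_k-2\alpha)$. □

### C.2 DEVIATION BOUND

*Proof of Lemma 5.3.* For each joint action $a$, choose rows $p_a^0,p_a^1\in\mathcal P(s^*,a)$ at distance at least $\delta$.

During the listening phase, nature writes the code of $(P,x)$ separately into the visits of every pair $(s^*,a)$. It uses $p_a^0$ in batch $0$. In batch $m$ it uses $p_a^0$ or $p_a^1$ according to bit $m$. Its other choices in this phase are arbitrary. Afterwards it uses a fixed kernel $\tilde P\in\mathcal P$ whose rows are within $r-\kappa$ of those of $P$.

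Suppose $\mathcal G$ holds. By (G2), some joint action completes $b+1$ batches at $s^*$, whatever agent $i$ does. By (G1), $\|q_m-q_0\|_1$ is at most $2\kappa<\delta/2$ for a zero bit, and at least $\delta-2\kappa>\delta/2$ for a one. So the message is decoded correctly.

Every later row is within $\kappa$ of the corresponding row of $\tilde P$, and hence within $r$ of that of $P$. All tests pass. Refusing to explore does not help agent $i$, since a pair without a batch cannot fail a test. The other agents therefore play $x_{-i}$ from the start of phase 4 to the end of the round.

Let $f=\mathcal L_i(g,\lambda)$ and $\Lambda=2/\xi$, so that $\|f\|\le\Lambda$. Take $h$ from Lemma A.1(3) for $x_{-i}$ and $P$. At each step of a trust phase with proposal $(P,x)$, and for any action of agent $i$,
$$\mathbf E\big[f_t+h(s_{t+1})-h(s_t)\mid\text{history}\big]\le u+3\tau\Lambda r\le u+\eta\Lambda.$$
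By optional stopping, these steps contribute at most $T(u+\eta\Lambda)+4\tau\Lambda\le T(u+2\eta\Lambda)$ in expectation.

The number of other steps is at most $(\alpha+2\eta)T$ on $\mathcal G$, so its expectation is at most $(\alpha+5\eta)T$. Each contributes at most $\Lambda$. The expected round average is therefore at most
$$u+\Lambda(\alpha+7\eta)\le u+4\alpha/\xi.\qquad\square$$
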